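\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CE}{\mathcal{C}}
\newcommand{\ACE}{\bar{\mathcal{C}}}
\newcommand{\hth}{\widehat{\theta}_n}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf A SHORT PROOF OF THE BIAS FORMULA FOR}
\vspace{2pt}
\centerline{\large\bf THE CROSS-ENTROPY INFORMATION CRITERION}
\vspace{.6cm}

\begin{quotation}
\noindent {\it Abstract:}
This paper revisits the theorem of Choe, Chen, and Terry that justifies the cross-entropy information criterion (CIC). A model with $d$ parameters is fitted to an unnormalized density of total mass $\rho$ by iterated importance sampling, with $n$ draws per iteration. The theorem says that, from the second iteration on, the minimized cross-entropy estimate has bias $-\rho d/n+o(1/n)$. We derive it from one deterministic inequality and one truncation, without limit theorems or inverses of random matrices. The proof improves the remainder to $O(n^{-3/2})$ and needs moment conditions under only two sampling distributions, the initial one and the target. Like the original proof, it uses line segments from the optimal parameter to the other points of the parameter space. We state this tacit condition and show by an example that the theorem is false if the condition is simply omitted.
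\end{quotation}

\section{Introduction}\label{sec:intro}

This paper concerns model selection for a target density $q^*=r/\rho$, where the function $r\ge 0$ is costly to evaluate and its integral $\rho$ is unknown. \citet{cct} named this setting the Boltzmann approximation (BA) problem. Two of their examples indicate its scope.

{\bf Example 1: Simulation-based inference.} The variance-minimizing proposal for importance sampling is known only up to a constant, and evaluating it requires running a simulator.

{\bf Example 2: Bayesian inference.} If $r$ is the product of a prior and a likelihood, then $q^*$ is the posterior and $\rho$ is the evidence.

The cross-entropy method \citep{rubinstein} fits a parametric model to $q^*$ repeatedly, using each fit as the next proposal. The minimized objective is optimistic, because one sample is used both to fit and to assess the model. Theorem~1 of \citet{cct} identifies the expected optimism as $\rho d/n+o(1/n)$. Adding this amount back gives the CIC, which extends the Akaike information criterion (AIC) \citep{akaike}.

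The result has two difficulties. The first, shared with the AIC, is that it concerns an expectation, so an expansion in probability is not enough. Moment bounds for this purpose have been developed for time series \citep{findley,chan} and for general M-estimators \citep{nishiyama,yoshida}; see also \citet{iyengar} for bias correction in stochastic optimization. The second difficulty is that the proposal is random. A common remedy is to assume moment bounds on the weights that hold uniformly over all proposals, as in Theorems~2 and~3 of \citet{delyon}.

The only earlier proof known to us is that of \citet{cct}. It passes through a linear representation of the estimator that is uniform over proposals, moments of the inverse sample Hessian, a covariance decomposition, and six remainder terms. It also uses two bounds that are not derived there: an $O(n^{-4})$ bound on the eighth moment of the estimation error, and uniform versions of moment conditions that are assumed for each proposal separately.

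Our proof needs none of these. It rests on one estimate: if the proposal parameter is at distance $\delta$ from the optimum, then both the error in the bias formula and the expected cubed distance of the next parameter from the optimum are $O(n^{-3/2}+\delta^3)$. The theorem follows by induction on the iteration counter.

The ingredients have well-known origins. We localize the estimator by the finite covering of \citet{wald}. Expanding an estimator in finitely many sample averages when these are close to their means, and using a crude bound otherwise, is classical \citep[cf.][]{cramer,bhattacharya}. \citet{zhang} use this approach for convex losses under eighth-moment conditions. Truncation of importance weights is studied by \citet{ionides}, although here it is only a device in the proof. What we add is to truncate at a level set by $\delta$ and to arrange the expansion so that the discarded part enters through its first moment, which can be bounded without reference to the size of the weights.

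Section~\ref{sec:background} fixes the notation. Section~\ref{sec:bias} states two lemmas and the theorem. Section~\ref{sec:application} gives consequences and a counterexample, and Section~\ref{sec:conclusion} concludes. Appendix~A contains the assumptions and the complete proof, and Appendix~B verifies the counterexample.

\section{Background}\label{sec:background}

This section recalls the procedure of \citet{cct}. Let $\rho=\int r\,\mathrm{d}\mu\in(0,\infty)$, and let $Q^*$ have $\mu$-density $q^*=r/\rho$. The model consists of distributions $Q_\theta$ with $\mu$-densities $q_\theta$, $\theta\in\Theta\subset\R^d$, such that $Q^*\ll Q_\theta$. Up to the factor $\rho$, the cross-entropy is
\[
\CE(\theta):=-\int r\log q_\theta\,\mathrm{d}\mu .
\]
As in \citet{cct}, its minimizer $\theta^*$ is assumed to be unique. Given independent draws $X_1,\ldots,X_n$ from $Q_\eta$, $\eta\in\Theta$, the \emph{approximate cross-entropy} is
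\[
\ACE_\eta(\theta):=-\frac1n\sum_{i=1}^n w_\eta(X_i)\log q_\theta(X_i),
\qquad w_\eta:=\frac{r}{q_\eta}.
\]
The \emph{minimum cross-entropy estimator} (MCE) $\hth$ is any measurably chosen minimizer of $\ACE_\eta$ over $\Theta$. We write $\E_\eta$ for the expectation over such a sample.

The iterative procedure starts from a fixed $\hth^{(0)}=\eta_0\in\Theta$. At iteration $t=1,\ldots,\tau$, it draws $n$ fresh points from $Q_\eta$ with $\eta=\hth^{(t-1)}$ and lets $\hth^{(t)}$ be the resulting MCE. Both $\tau$ and $d$ stay fixed as $n\to\infty$.

\section{Asymptotic Bias of the Approximate Cross-Entropy}\label{sec:bias}

This section treats first a fixed sample, then one iteration, and then the whole procedure. Assumptions (A1--6) and (B1--5), listed in Appendix~A, are those of \citet{cct}. Condition (S) says that $\Theta$ contains the segment from $\theta^*$ to each of its points, as any convex set does. It is implicit in the original proof, whose remainder terms $R_{1,n}$ and $R_{3,n}$ are integrals along these segments.

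Throughout, $\nabla$ differentiates in $\theta$, and $\|\cdot\|$ is the Euclidean norm of all entries of an array. The letter $K$ denotes a finite constant that may change from one occurrence to the next but never depends on $n$, $\eta$, or the sample.

\subsection{A deterministic property of the MCE}

For a scalar- or array-valued function $f$, put
\[
Pf:=\int f\,r\,\mathrm{d}\mu,\qquad P_nf:=\frac1n\sum_{i=1}^n w_\eta(X_i)f(X_i).
\]
Whenever $P\|f\|<\infty$, we have for every $\eta$
\begin{equation}\label{eq:first}
\E_\eta P_nf=Pf,\qquad \E_\eta\|(P_n-P)f\|\le 2P\|f\|.
\end{equation}
Define
\[
\ell_\theta:=\log\frac{q_\theta}{q_{\theta^*}},\qquad
s:=\nabla\ell_{\theta^*},\qquad
\Gamma:=-P\nabla^2\ell_{\theta^*},\qquad
G:=\max_{k=1,2,3}\,\sup_{\theta\in\Theta}\|\nabla^k\ell_\theta\|.
\]
The optimism of the fitted objective is
\begin{equation}\label{eq:optimism}
\CE(\hth)-\ACE_\eta(\hth)=D+(P_n-P)\log q_{\theta^*},
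\qquad D:=(P_n-P)\ell_{\hth}.
\end{equation}
The term $(P_n-P)\log q_{\theta^*}$ has mean zero, so only $D$ contributes to the bias.

\begin{lemma}[Expansion for a fixed sample]\label{lem:det}
Assume (A1--6), (B1--5), and (S). There is a measurable function $F$ with values in a Euclidean space, not depending on $n$ or $\eta$, whose first $d$ coordinates form $s$, which satisfies $\|F\|\le KG$, and which has the following property. For every sample and every decomposition $(P_n-P)F=U+W$,
\begin{equation}\label{eq:det}
\|\hth-\theta^*\|^3+\bigl|D-U_1^T\Gamma^{-1}U_1\bigr|\le K\bigl(\|U\|^3+\|W\|\bigr),
\end{equation}
where $U_1$ consists of the first $d$ coordinates of $U$.
\end{lemma}

The bound is linear in $W$. We can therefore assign all observations with large weights to $W$ and control them by \eqref{eq:first}.

\subsection{One iteration of the procedure}

\begin{lemma}[One-step bound]\label{lem:step}
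Assume (A1--6), (B1--5), and (S). For all $n\ge1$ and all $\eta\in\Theta$,
\[
\E_\eta\|\hth-\theta^*\|^3+\Bigl|\E_\eta D-\rho\frac dn\Bigr|
\le K\bigl(n^{-3/2}+\|\eta-\theta^*\|^3\bigr).
\]
\end{lemma}

The cubed distance to $\theta^*$ appears on both sides, so the bound can be iterated.

\subsection{The bias formula}

\begin{theorem}[Asymptotic bias]\label{thm:bias}
Assume (A1--6), (B1--5), and (S). For each $t=2,\ldots,\tau$,
\[
\E\Bigl[\ACE_{\hth^{(t-1)}}\bigl(\hth^{(t)}\bigr)-\CE\bigl(\hth^{(t)}\bigr)\Bigr]
=-\rho\frac dn+O\bigl(n^{-3/2}\bigr).
\]
\end{theorem}

This is Theorem~1 of \citet{cct}, with $O(n^{-3/2})$ in place of $o(1/n)$.

\section{Application and Scope of the Bias Formula}\label{sec:application}

This section applies the results to the two information criteria and then examines condition (S).

\subsection{The CIC and the AIC}

The criterion of \citet{cct} is
\[
\mathrm{CIC}^{(t)}(d)=\ACE_{\hth^{(t-1)}}\bigl(\hth^{(t)}\bigr)+\widehat\rho\,\frac dn .
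\]
Take $\widehat\rho=P_n1$, the average weight at iteration $t$. Then $\E\widehat\rho=\rho$ by \eqref{eq:first}, and Theorem~\ref{thm:bias} gives
\[
\E\bigl[\mathrm{CIC}^{(t)}(d)-\CE\bigl(\hth^{(t)}\bigr)\bigr]=O\bigl(n^{-3/2}\bigr),\qquad t=2,\ldots,\tau .
\]
If $\rho=1$ and $\eta=\theta^*$, all weights equal one and the MCE is the maximum likelihood estimator. Lemma~\ref{lem:step} then yields the AIC penalty $d/n$ with the same remainder.

\subsection{A counterexample without condition (S)}

Assumption (B4) constrains only derivatives in $\theta$. If $\Theta$ is disconnected, it says nothing about how the densities on different components compare. Rare large weights can then move the MCE between components often enough to dominate the bias.

\begin{proposition}\label{prop:counter}
There are a model with $d=\rho=1$ and a starting value $\eta_0$ such that $\Theta$ is a union of three compact intervals, $\theta^*$ is unique, (A1--6) and (B1--5) hold, and for all $n\ge1$,
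\[
\E\Bigl[\ACE_{\hth^{(1)}}\bigl(\hth^{(2)}\bigr)-\CE\bigl(\hth^{(2)}\bigr)\Bigr]\le-2^{-18}n^{-2/3}.
\]
\end{proposition}

Thus every proof of the bias formula needs (S) or a substitute. One substitute, valid for any compact $\Theta$, is a finite fourth moment for the envelope in (B2); see the end of Appendix~A.

\section{Conclusion}\label{sec:conclusion}

This paper derived the bias formula behind the CIC from a deterministic expansion and a truncation matched to the current proposal. The argument gives the remainder $O(n^{-3/2})$ and requires no moment bound that is uniform over proposals. Like the original theorem, it concerns a correctly specified model fitted to a fresh sample at each iteration. It does not address the cumulative version of the CIC.

\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Appendix A: Assumptions and Proofs}

Write $h(x,\eta,\theta):=w_\eta(x)\log q_\theta(x)$. The labels in (A) and (B) match those of \citet{cct}.

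\medskip
\noindent{\bf Assumptions}
\begin{itemize}
\item[(A)] Conditions on the model:
\begin{itemize}
\item[(A1)] $Q_{\theta^*}=Q^*$.
\item[(A2)] $\Theta$ contains a ball centered at $\theta^*$.
\item[(A3)] $\Gamma$ is invertible.
\item[(A4)] For $\mu$-a.e.\ $x$, the gradient $\nabla(1/q_\theta(x))$ exists and is continuous near $\theta^*$.
\item[(A5)] $\Theta$ is compact, and $\int\nabla(1/q_\theta)\otimes\nabla q_{\theta^*}\otimes\nabla q_{\theta^*}\,\mathrm{d}\mu$ is bounded on $\Theta$.
\item[(A6)] One $\mu$-integrable function dominates $\|\nabla q_\theta\|$ and $\|\nabla^2q_\theta\|$ for all $\theta\in\Theta$.
\end{itemize}
\item[(B)] Conditions imposed for each $\eta\in\Theta$:
\begin{itemize}
\item[(B1)] For $Q_\eta$-a.e.\ $x$, the map $\theta\mapsto h(x,\eta,\theta)$ is continuous on $\Theta$.
\item[(B2)] $\E_\eta\sup_{\theta\in\Theta}|h(X_1,\eta,\theta)|<\infty$.
\item[(B3)] For $Q_\eta$-a.e.\ $x$, the map in (B1) is of class $C^3$.
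\item[(B4)] $\E_\eta\sup_{\theta\in\Theta}\|\nabla^kh(X_1,\eta,\theta)\|^4<\infty$ for $k=1,2,3$.
\item[(B5)] $\E_\eta\|\nabla^kh(X_1,\eta,\theta^*)\|^2<\infty$ for $k=1,2$.
\end{itemize}
\item[(S)] For each $\theta\in\Theta$, the segment joining $\theta^*$ and $\theta$ lies in $\Theta$.
\end{itemize}
We use less than this. From (A4) we need only its consequence that $q_{\theta^*}>0$ $\mu$-a.e., and from (A5) only compactness. We use (B1--4) only at $\eta=\theta^*$ and $\eta=\eta_0$, and we do not use (B5).

\medskip
\noindent{\bf Elementary consequences.}
By (A1), (A4), and (B3) at $\eta=\theta^*$, we may delete a $\mu$-null set so that, at every $x$, we have $r=\rho q_{\theta^*}>0$ and $\log q_\theta$ is finite and of class $C^3$ in $\theta$. Suprema over $\theta$ are then measurable by continuity. Since $\nabla^kh=w_\eta\nabla^k\ell_\theta$ and $w_{\theta^*}=\rho$, assumptions (B2) and (B4) give
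\begin{equation}\label{eq:moments}
P|\log q_{\theta^*}|<\infty,\qquad PG^4<\infty,\qquad \E_{\eta_0}\bigl[(w_{\eta_0}G)(X_1)^4\bigr]<\infty .
\end{equation}
Lower powers of $G$ are $P$-integrable too, because $P1=\rho<\infty$. By (S) and the mean value theorem,
\begin{equation}\label{eq:lip}
|\ell_\theta|\le G\,\|\theta-\theta^*\|\qquad\text{for all }\theta\in\Theta .
\end{equation}
By (A2) and (A6), we may differentiate $\int q_\theta\,\mathrm{d}\mu=1$ twice under the integral sign at $\theta^*$. As $rs=\rho\nabla q_{\theta^*}$ and $r(\nabla^2\ell_{\theta^*}+ss^T)=\rho\nabla^2q_{\theta^*}$, this yields the usual information identities
\begin{equation}\label{eq:info}
Ps=0,\qquad P(ss^T)=\Gamma .
\end{equation}
With (A3), it follows that the smallest eigenvalue $\lambda$ of $\Gamma$ is positive.

Finally, the average $\bar Y$ of i.i.d.\ random vectors $Y_1,\ldots,Y_n$ with finite fourth moments satisfies
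\begin{equation}\label{eq:third}
\E\|\bar Y-\E Y_1\|^3\le\bigl(48\,\E\|Y_1\|^4\bigr)^{3/4}\,n^{-3/2}.
\end{equation}
Indeed, in the expansion of $\E\|\sum_i(Y_i-\E Y_i)\|^4$, a term vanishes if some index occurs exactly once. At most $3n^2$ terms remain, each at most $16\,\E\|Y_1\|^4$, and Jensen's inequality gives \eqref{eq:third}.

\begin{proof}[Proof of Lemma~\ref{lem:det}]
{\bf Choice of $F$.}
Let $B\subset\Theta$ be an open ball centered at $\theta^*$ whose radius $a$ satisfies $a(PG+1)\le\lambda/2$. Each $\theta\in\Theta\setminus B$ has $P\ell_\theta=\CE(\theta^*)-\CE(\theta)<0$. By continuity, \eqref{eq:lip}, and dominated convergence, it has a neighborhood $O$ in $\Theta$ with $P\sup_{\theta'\in O}\ell_{\theta'}<0$. Cover the compact set $\Theta\setminus B$ by finitely many such neighborhoods $O_1,\ldots,O_m$, and put
\[
f_j:=\sup_{\theta\in O_j}\ell_\theta,\qquad
F:=\bigl(s,\ \nabla^2\ell_{\theta^*},\ G,\ f_1,\ldots,f_m\bigr).
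\]
Then $\|F\|\le KG$ by \eqref{eq:lip}. Write $u:=\hth-\theta^*$ and $V:=(P_n-P)F=U+W$. The first two blocks of $V$ are $V_1=P_ns$, by \eqref{eq:info}, and $V_2=P_n\nabla^2\ell_{\theta^*}+\Gamma$. Fix
\[
0<\varepsilon<\min\{1,\ \lambda/4,\ -Pf_1,\ldots,-Pf_m\}.
\]

{\bf The case $\|U\|+\|W\|\le\varepsilon$.}
Here $\|V\|\le\varepsilon$, so $P_nG\le PG+1$, and $P_n\ell_\theta\le P_nf_j<0$ for $\theta\in O_j$. The MCE maximizes $P_n\ell_\theta$, and $P_n\ell_{\theta^*}=0$. Hence $\hth\in B$ and $P_n\nabla\ell_{\hth}=0$. Expanding this equation about $\theta^*$ gives
\[
\|\Gamma u-V_1\|\le\|V\|\,\|u\|+\tfrac12(PG+1)\|u\|^2\le\tfrac{\lambda}{2}\|u\| .
\]
Since $\|\Gamma u\|\ge\lambda\|u\|$, we get $\|u\|\le2\|V\|/\lambda$. The first inequality then shows that $\|u-\Gamma^{-1}V_1\|\le K\|V\|^2$. Expanding $D$ about $\theta^*$ gives
\[
\bigl|D-V_1^Tu-\tfrac12u^TV_2u\bigr|\le\tfrac16(P_nG+PG)\|u\|^3 .
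\]
Together, these bounds yield
\[
\|u\|^3+\bigl|D-V_1^T\Gamma^{-1}V_1\bigr|\le K\|V\|^3 .
\]
Now $\|U\|$, $\|V\|$, and $\|W\|$ are at most one. So $\|V\|^3\le4(\|U\|^3+\|W\|)$, and replacing $V_1$ by $U_1$ changes the quadratic form by at most $2\|W\|/\lambda$. This proves \eqref{eq:det}.

{\bf The case $\|U\|+\|W\|>\varepsilon$.}
Here $R:=\|U\|^3+\|W\|\ge(\varepsilon/2)^3$. Compactness gives $\|u\|\le K$, and \eqref{eq:lip} gives $|D|\le K(P_nG+PG)\le K(1+\|V\|)$. The left side of \eqref{eq:det} is therefore at most
\[
K\bigl(1+\|U\|+\|W\|+\|U\|^2\bigr)\le K(1+R)\le KR. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\delta:=\|\eta-\theta^*\|$ and $A:=\{x:\delta G(x)\le1\}$. We apply Lemma~\ref{lem:det} with
\[
U:=(P_n-P)(F\I_A),\qquad W:=(P_n-P)(F\I_{A^c}).
\]
Note that $w_\eta=\rho e^{-\ell_\eta}$. On $A$ we have $|\ell_\eta|\le\delta G\le1$ by \eqref{eq:lip}, and off $A$ we have $\delta G>1$. Since $|e^y-1|\le2|y|$ for $|y|\le1$, it follows that at every $x$,
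\begin{equation}\label{eq:weights}
w_\eta\I_A\le e\rho,\qquad |w_\eta\I_A-\rho|\le2\rho\,\delta G .
\end{equation}

{\bf Bounding the remainder.}
By \eqref{eq:first} and $\I_{A^c}\le(\delta G)^3$,
\[
\E_\eta\|W\|\le2P\bigl(\|F\|\I_{A^c}\bigr)\le K\delta^3PG^4\le K\delta^3 .
\]
The vector $U$ is the centered average of $Y_i=(w_\eta F\I_A)(X_i)$. By \eqref{eq:weights},
\[
\E_\eta\|Y_1\|^4=P\bigl(w_\eta^3\I_A\|F\|^4\bigr)\le K\,PG^4,
\]
so \eqref{eq:third} gives $\E_\eta\|U\|^3\le Kn^{-3/2}$.

{\bf Analysis of the quadratic form.}
Let $b:=P(s\I_A)=-P(s\I_{A^c})$, so that $\|b\|\le\delta PG^2$. By independence and \eqref{eq:info},
\[
n\,\E_\eta\bigl[U_1U_1^T\bigr]-\rho\Gamma=P\bigl((w_\eta\I_A-\rho)ss^T\bigr)-bb^T .
\]
By \eqref{eq:weights} and the boundedness of $\delta$, the right side has norm at most $2\rho\delta PG^3+\delta^2(PG^2)^2\le K\delta$. Multiplying by $\Gamma^{-1}/n$ and taking the trace gives
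\[
\Bigl|\E_\eta\bigl[U_1^T\Gamma^{-1}U_1\bigr]-\rho\frac dn\Bigr|
\le K\frac{\delta}{n}\le K\max\bigl\{\delta,n^{-1/2}\bigr\}^3 .
\]
Taking expectations in \eqref{eq:det} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Put $M_t:=\E\|\hth^{(t)}-\theta^*\|^3$. At the first iteration, apply Lemma~\ref{lem:det} with $W=0$. By \eqref{eq:third} and the last bound in \eqref{eq:moments},
\[
M_1\le K\,\E_{\eta_0}\|(P_n-P)F\|^3=O\bigl(n^{-3/2}\bigr).
\]
By \eqref{eq:first}, \eqref{eq:moments}, and \eqref{eq:lip}, both terms on the right side of \eqref{eq:optimism} have first absolute moments bounded uniformly in $\eta$, so the expectation in the theorem exists. For $t\ge2$, condition on $\hth^{(t-1)}$ and apply \eqref{eq:optimism} and Lemma~\ref{lem:step}:
\[
M_t+\Bigl|\E\Bigl[\CE\bigl(\hth^{(t)}\bigr)-\ACE_{\hth^{(t-1)}}\bigl(\hth^{(t)}\bigr)\Bigr]-\rho\frac dn\Bigr|
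\le K\bigl(n^{-3/2}+M_{t-1}\bigr).
\]
By induction on $t$, the right side is $O(n^{-3/2})$.
\end{proof}

\noindent{\bf Replacing condition (S).}
Condition (S) was used only to obtain \eqref{eq:lip}. Suppose instead that the supremum in (B2) has a finite fourth moment at $\eta=\theta^*$ and $\eta=\eta_0$. Let $a_0$ be the radius of a ball in $\Theta$ centered at $\theta^*$, and add $a_0^{-1}\sup_{\theta\in\Theta}|\ell_\theta|$ to $G$. Then \eqref{eq:moments} still holds. Inequality \eqref{eq:lip} holds inside the ball by the mean value theorem and outside it by construction. The proofs above therefore apply unchanged.

\section*{Appendix B: Details of the Counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\mu$ be the uniform probability measure on $(-2,2)$, and let $r\equiv1$. Put $v(x):=\operatorname{sgn}(x)\,\I(|x|\ge1)$ and
\[
p(x):=\begin{cases}x^3,&0<x<1,\\ 7/4,&-1<x\le0,\\ 1,&|x|\ge1,\end{cases}
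\qquad
q_\theta(x):=\begin{cases}p(-x),&\theta\in[-2,-1],\\ 1+\theta v(x),&\theta\in[-\tfrac12,\tfrac12],\\ p(x),&\theta\in[1,2].\end{cases}
\]
Let $\Theta$ be the union of these three intervals, and let $\eta_0=1$.

{\bf Checking the assumptions.}
Each $q_\theta$ is a positive density, and $q_\theta=q^*$ a.e.\ only for $\theta=0$. Hence $\theta^*=0$ is the unique minimizer, and $\Gamma=\int v^2\,\mathrm{d}\mu=1/2$. For $|x|<1$, all derivatives in $\theta$ vanish. For $|x|\ge1$, the densities lie in $[\frac12,\frac32]$ and are affine in $\theta$ on each interval. This gives (A1--6), (B1), and (B3--5). Assumption (B2) reduces to $\int\sup_\theta|\log q_\theta|\,\mathrm{d}\mu<\infty$, which holds because $\log|x|$ is integrable. Since $\CE(0)=\ACE_\eta(0)=0$, every sample satisfies
\begin{equation}\label{eq:positive}
\CE(\hth)-\ACE_\eta(\hth)\ge-\ACE_\eta(\hth)\ge0 .
\end{equation}

{\bf Bounding the probability of a jump.}
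Let $\eta\in[1,2]$. The summands $\log q_\theta(X_i)/p(X_i)$ of $-n\ACE_\eta(\theta)$ are at most $\log(3/2)$ for $\theta$ in the middle interval and at most $1/e$ for $\theta$ in the right interval. So $-\ACE_\eta<1$ on both. On the left interval,
\[
-\ACE_\eta=\frac1n\sum_{i=1}^nY_i,\qquad Y_i:=\frac{\log p(-X_i)}{p(X_i)} .
\]
The negative part of $Y_i$ has mean $\E_\eta Y_i^-=\frac34\int_0^1|\log x|\,\mathrm{d}x=\frac34$. The interval $J:=(0,(8n)^{-1/3})$ has probability $\pi_n:=Q_\eta(J)=n^{-4/3}/256$, and $X_i\in J$ implies $Y_i>8n\log(7/4)>4n$.

Let $E_i$ be the event that $X_i$ is the only observation in $J$ and $\sum_{j\ne i}Y_j^-\le3n$. By independence, a union bound, and Markov's inequality,
\[
\Pr(E_i)\ge\pi_n\bigl(1-n\pi_n-\tfrac14\bigr)\ge\pi_n/2 .
\]
The events $E_i$ are disjoint, and $n^{-1}\sum_jY_j>1$ on each of them. Thus, with probability at least $2^{-9}n^{-1/3}$, the MCE lies in $[-2,-1]$ and $-\ACE_\eta(\hth)>1$.

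By the symmetry $(x,\theta)\mapsto(-x,-\theta)$, the same statement holds with the two outer intervals exchanged. Applying it at iterations one and two shows that $-\ACE_{\hth^{(1)}}(\hth^{(2)})>1$ with probability at least $2^{-18}n^{-2/3}$. Together with \eqref{eq:positive}, this proves the proposition.
\end{proof}

\end{document}
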